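# Max meet VC

Claude

*Autonomous unpublished manuscript*

## Abstract

Morris, Geerts, Tönshoff, and Grohe showed that graph neural networks (GNNs) of fixed width and depth have infinite Vapnik–Chervonenkis (VC) dimension on graphs of unbounded order. They obtained finite bounds by limiting the bitlength of the weights or the number of Weisfeiler–Leman colors. Their constructions use sum aggregation, and they asked what happens for max and mean. We answer this question. With max aggregation, ReLU GNNs with $L\ge2$ layers, width $d\ge256$, and $P$ parameters have VC dimension $\Theta(P(d+1)^L)$ on the class of all graphs with boolean features, where the implied constants are absolute. Thus, the VC dimension is finite for arbitrary real weights and arbitrarily large graphs, but it is exponential in the depth, already on trees. With $b$-bit weights, $b\ge32\log d$, it is $\Theta(P\min\{b,(d+1)^L\})$. With only two vertex labels, the exponent drops by $\log^*d\pm3$. With arbitrary update functions, the VC dimension is doubly exponential in the depth. With mean aggregation, it is infinite.

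## 1 Introduction

Molecules, networks, and inputs to combinatorial algorithms are naturally represented as graphs, and *graph neural networks* (GNNs) [9] are the standard tool for learning from them. Each layer of a GNN combines the features of a vertex's neighbors, usually by taking their sum, mean, or coordinatewise maximum. The effect of this choice on expressivity has been studied in detail. Sum aggregation can match the *1-dimensional Weisfeiler–Leman algorithm* (1-WL), while mean and max cannot [14, 24]. Max aggregation is nevertheless widely used, e.g., in GraphSAGE [11] and in learning to execute graph algorithms [22].

The effect on generalization is less clear. Morris et al. [15] studied the VC dimension of GNNs with sum aggregation in the *uniform regime*, where the order of the graphs is unbounded. They found that it is infinite even for boolean features, constant width, and two layers, and that it grows linearly with the bitlength of the weights. On graphs with at most $u$ colors under the 1-WL, they bounded it by $O(LP\log(uP))$ for ReLU networks with $L$ layers and $P$ parameters. They left max and mean aggregation open.

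Here, we determine how far these results extend to max aggregation, and how much they can be improved there. For ReLU GNNs of width $d\ge256$ and depth $L\ge2$, we prove the following.

1. On the class of all graphs with boolean features, the VC dimension is $\Theta(P(d+1)^L)$. For $\beta$-bit features, it is $\Theta(\beta P(d+1)^L)$; see Proposition 1 and Theorem 2.
2. The VC dimension grows linearly with the bitlength of the weights up to $\Theta(\beta(d+1)^L)$ bits, and then saturates; see Theorem 3.
3. Two vertex labels suffice for exponential growth with the same base $d+1$. The exponent becomes $L-\log^*d\pm3$; see Theorem 5.
4. For arbitrary update functions, the VC dimension is $2^{\Theta(\beta(d+1)^L)}$. For mean aggregation, it is infinite; see Propositions 6 and 7.

In summary, max aggregation allows one to remove the dependence on the number of colors altogether, but every bound that does so must be exponential in the depth. To our knowledge, these are the first tight VC dimension bounds for GNNs with max aggregation. Table 1 collects them.

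| Aggregation | Features | Networks | VC dimension | Source |
|---|---|---|---|---|
| sum | boolean | piecewise linear | $\infty$ | [15] |
| mean | boolean | ReLU | $\infty$ | Prop. 7 |
| max | $\beta$ bits | ReLU | $\Theta(\beta P(d+1)^L)$ | Thm. 2 |
| max | $\beta$ bits | ReLU, bitlength $b$ | $\Theta(P\min\{b,\beta(d+1)^L\})$ | Thm. 3 |
| max | two labels | ReLU | $P(d+1)^{L-\log^*d+O(1)}$ | Thm. 5 |
| max | $\beta$ bits | arbitrary updates | $2^{\Theta(\beta(d+1)^L)}$ | Prop. 6 |

*Table 1: VC dimension in the uniform regime, with no bound on the number of colors.*

### 1.1 Related work

**GNNs with max aggregation.** Xu et al. [24] and Rosenbluth et al. [17] compared the expressivity of aggregation functions. Tena Cucala and Cuenca Grau [20] observed that a fixed GNN with max aggregation produces only finitely many feature vectors on discretely labeled graphs. Schönherr and Lutz [19] showed that the resulting vertex classifiers are exactly those of modal logic. Finiteness of the VC dimension is a short step from these results. However, counting modal formulas gives a tower of exponentials in $L$, and it gives no lower bound at fixed width.

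**Generalization of GNNs.** The closest work is [15]. Daniëls and Geerts [5] obtained infinite VC dimension for sum aggregation at width and depth one. D'Inverno et al. [6] gave upper bounds for Pfaffian activation functions in terms of the order or the number of colors. Norm-based bounds appear in [8, 13]; see [21] for a survey. Maxima also occur in multi-instance learning [18] and in hard-attention transformers [25]. With real-valued inputs, the VC dimension of both grows logarithmically with the size of the input.

**Proof techniques.** Our upper bound uses the layerwise partition of the parameter space due to Bartlett et al. [2, 3]. It also uses the fact that a $d$-dimensional maximum is determined by $d$ of its arguments, as in the analysis of PointNet [16]. Hao et al. [12] count the values computed by hard-attention transformers in a similar way. The last step of our lower bound reads one bit of a weight by listing all values in which this bit is set. That idea is from [15], and we use it in the form given in [5]. Selecting a position by a quadratic penalty is a standard device; see, e.g., [25].

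## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\mathbb 1[E]$ for the indicator of a statement $E$. Vectors are row vectors, $\mathbf e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-ones vector. Logarithms are binary. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(t+1)=2^{\mathrm{tow}(t)}$. Then $\log^*d$ is the least $t$ with $\mathrm{tow}(t)\ge d$.

**Graphs.** Graphs are finite, nonempty, simple, and undirected, and $N(v)$ is the set of neighbors of $v$. For $\Sigma\subseteq\mathbb R^d$, the class $\mathcal G_\Sigma$ consists of all graphs, of any order, in which each vertex $v$ has a feature $\mathbf h_v^{(0)}\in\Sigma$. We write $\mathcal G_d^\beta$ when $\Sigma=\{0,\dots,2^\beta-1\}^d$. The case $\beta=1$ is the class of graphs with boolean features studied in [15]. We write $\mathcal G_d^{\mathrm{two}}$ when $\Sigma=\{\mathbf 0,\mathbf e_1\}$.

### 2.1 Graph neural networks

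A GNN with max aggregation, width $d$, and $L$ layers computes, for $t\in[L]$,
$$
\mathbf a_v^{(t)}=\max_{w\in N(v)}\mathbf h_w^{(t-1)},\qquad
\mathbf h_v^{(t)}=\mathsf{UPD}^{(t)}\bigl(\mathbf h_v^{(t-1)},\mathbf a_v^{(t)}\bigr)\in\mathbb R^d .
$$
The maximum is taken coordinatewise and is $\mathbf 0$ for isolated vertices. The update functions are *single-layer perceptrons* if
$$
\mathsf{UPD}^{(t)}(\mathbf h,\mathbf a)=\sigma\bigl(\mathbf h\mathbf W_1^{(t)}+\mathbf a\mathbf W_2^{(t)}+\mathbf b^{(t)}\bigr),\tag{1}
$$
with $\mathbf W_1^{(t)},\mathbf W_2^{(t)}\in\mathbb R^{d\times d}$ and $\mathbf b^{(t)}\in\mathbb R^d$. The output on a graph $G$ is given by the *readout*
$$
\sigma\Bigl(\sum_{v\in V(G)}\mathbf h_v^{(L)}\mathbf w^{\top}+b_0\Bigr).\tag{2}
$$
Unless stated otherwise, $\sigma(x)=\max\{0,x\}$ is the ReLU.

**Notation.** The class $\mathsf{GNN}^{\max}_{\mathsf{slp}}(d,L)$ consists of the networks given by (1) and (2), with arbitrary real values of their $P=d(2dL+L+1)+1$ parameters. It is the class $\mathsf{GNN}_{\mathsf{slp}}(d,L)$ of [15] with the sum over neighbors replaced by a maximum. We define $\mathsf{GNN}^{\mathrm{mean}}_{\mathsf{slp}}(d,L)$ analogously. The class $\mathsf{GNN}^{\max}(d,L)$ has the ReLU readout (2) and arbitrary update functions $\mathbb R^{2d}\to\mathbb R^d$.

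**VC dimension.** As in [15], a class $\mathcal C$ of GNNs *shatters* a set of graphs if, for each subset, some network in $\mathcal C$ outputs at least $2/3$ on the subset and at most $1/3$ on the remaining graphs. We write $\mathsf{VC\text{-}dim}_{\mathcal X}(\mathcal C)$ for the supremum of the sizes of shattered subsets of $\mathcal X$.

**Bitlength.** The subclass $\mathsf{GNN}^{\max}_{\mathsf{slp}}(d,L,b)$ consists of the networks whose parameters are integers of absolute value less than $2^b$.

## 3 Max meet VC

We begin with an upper bound that involves neither the order of the graphs, nor their number of colors, nor the bitlength of the weights. Complete proofs of all statements are in Appendix A.

**Proposition 1.** *Fix a piecewise polynomial activation function $\sigma$ with finitely many pieces. For all $d,L,\beta\ge1$,*
$$
\mathsf{VC\text{-}dim}_{\mathcal G_d^\beta}\bigl(\mathsf{GNN}^{\max}_{\mathsf{slp}}(d,L)\bigr)=O\bigl(\beta P(d+1)^L\bigr),
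$$
*where the constant depends only on $\sigma$. The same holds if the sum in (2) is replaced by a mean or a coordinatewise maximum.*

The new feature of a vertex depends on its own feature and on those of at most $d$ neighbors that attain the maxima. Unrolling this dependence gives a set of $2^{O(\beta(d+1)^L)}$ expressions that covers all vertices of all graphs. We use these expressions to partition the parameter space once, independently of the graphs to be shattered.

This argument counts every branch of the unrolling as independent information, and it credits every parameter with all of that information. Our main result shows that it loses only a constant factor.

**Theorem 2.** *For all $d\ge256$, $L\ge2$, and $\beta\ge1$,*
$$
\mathsf{VC\text{-}dim}_{\mathcal G_d^\beta}\bigl(\mathsf{GNN}^{\max}_{\mathsf{slp}}(d,L)\bigr)=\Theta\bigl(\beta P(d+1)^L\bigr),
$$
*with absolute constants. The lower bound holds on trees of maximum degree at most $dL$. The same bounds hold for a mean readout. For a max readout and $L\ge3$, the lower bound $\Omega(\beta P(d+1)^{L-1})$ holds.*

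Letting $\beta$ grow shows that the VC dimension is infinite for real-valued features. Next, we take the precision of the weights into account.

**Theorem 3.** *For all $d\ge256$, $L\ge2$, $\beta\ge1$, and $b\ge32\log d$,*
$$
\mathsf{VC\text{-}dim}_{\mathcal G_d^\beta}\bigl(\mathsf{GNN}^{\max}_{\mathsf{slp}}(d,L,b)\bigr)=\Theta\bigl(P\min\{b,\beta(d+1)^L\}\bigr).
$$

Both lower bounds follow from one construction.

**Proposition 4.** *Let $d\ge256$, $L\ge2$, and $\beta\ge1$, and let $r$ be an integer with*
$$
2+2\log d\le r\le\beta(d+1)^L/15 .
$$
*Then $\mathsf{GNN}^{\max}_{\mathsf{slp}}(d,L,8r)$ shatters $(L-1)\lfloor d/12\rfloor^2r$ trees in $\mathcal G_d^\beta$. These trees all have the same order and have maximum degree at most $dL$.*

The network stores $\Omega(P)$ integers of $r$ bits each in its weights. A tree on $(d+1)^{L-1}$ vertices spells out an $r$-bit number $X$, with $O(\beta d)$ bits per vertex. The network assembles $X$ at the root and compares it with one of the stored integers.

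The difficulty is that the construction must use the full width and nearly every layer for assembling $X$. Reserving even one coordinate for bookkeeping would lower the base from $d+1$ to $d$. Spending one extra layer would lose a factor of $d+1$. We therefore let three mechanisms share the same coordinates and layers.

- A non-root vertex holds a vector whose entries lie on a parabola. The position of the peak is the coordinate through which the vertex reports to its parent, and the height of the peak is the number it carries.
- The leading bit of this number determines the layer in which the parent reads it. Afterwards, the ReLU erases the vector. Hence, no vertex needs to store a layer index, and $L$ can be arbitrarily large compared to $d$.
- The parabolas span a space of dimension three. This leaves most of $\mathbf W_1^{(t)}$ free to store integers, which the root looks up using a complementary subspace.

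The construction uses many different input features. Two labels suffice if the first layers generate these features from the graph structure. This takes about $\log^*d$ layers, and the loss is unavoidable.

**Theorem 5.** *For all $d\ge256$ and $L\ge\log^*d+4$,*
$$
\Omega\bigl(P(d+1)^{L-\log^*d-3}\bigr)\le
\mathsf{VC\text{-}dim}_{\mathcal G_d^{\mathrm{two}}}\bigl(\mathsf{GNN}^{\max}_{\mathsf{slp}}(d,L)\bigr)
\le O\bigl(P(d+1)^{L-\log^*d+3}\bigr).
$$

Finiteness does not depend on the form of the update functions. In particular, it holds for any hidden activation function and for multilayer perceptrons of any size.

**Proposition 6.** *For all $d\ge256$, $L\ge2$, and $\beta\ge1$,*
$$
\mathsf{VC\text{-}dim}_{\mathcal G_d^\beta}\bigl(\mathsf{GNN}^{\max}(d,L)\bigr)=2^{\Theta(\beta(d+1)^L)}.
$$

Finally, mean aggregation behaves like sum aggregation. This is a direct adaptation of the argument in [5, 15], which we include to complete the comparison.

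**Proposition 7.** *For all $d\ge3$ and $L\ge1$, we have $\mathsf{VC\text{-}dim}_{\mathcal G_d^1}(\mathsf{GNN}^{\mathrm{mean}}_{\mathsf{slp}}(d,L))=\infty$.*

**Discussion.** A class is learnable for all distributions exactly when its VC dimension is finite [1, 4]. Among the three standard aggregation functions, only max therefore gives a learnable class on boolean-featured graphs of unbounded order. Since the number of samples required is at least proportional to the VC dimension [7], it is exponential in the depth in the worst case. In comparison, a feedforward ReLU network with the same depth and number of parameters has VC dimension $O(LP\log P)$ [3].

The link between colors and VC dimension found in [15] also persists. Let $N$ be the largest number of distinct last-layer features that a single network in $\mathsf{GNN}^{\max}_{\mathsf{slp}}(d,L)$ produces over all graphs in $\mathcal G_d^\beta$. Lemma 9 and the construction for Proposition 4 show that $\log N=\Theta(\beta(d+1)^L)$. Hence, Theorem 2 says that the VC dimension is $\Theta(P\log N)$, where the number $N$ of colors is now determined by the architecture.

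## 4 Limitations, possible road maps, and future work

As in [15], the lower bounds use very large graphs and, to reach the full bound, very long weights. Theorem 3 shows that such weights are necessary, so at machine precision the bound $O(Pb)$ is the relevant one. Our results concern the worst case over distributions and say nothing about the networks found by gradient descent. We did not optimize the condition $d\ge256$.

Two quantitative questions remain open. For a max readout, our bounds differ by a factor of order $d$. For sigmoid and other Pfaffian hidden activations, Proposition 6 gives a doubly exponential upper bound, and we do not know whether a singly exponential one holds.

## 5 Conclusion

We determined the VC dimension of ReLU GNNs with max aggregation on graphs of unbounded order up to an absolute constant factor, jointly in the width, the depth, and the bitlengths of the features and the weights. Unlike for sum and mean aggregation, it is finite for discrete features. However, each additional layer multiplies the capacity per parameter by about $d+1$, and this growth rate persists on trees with two labels.

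## Appendix A. Missing proofs

### A.1 Proof of Proposition 1

The only external result we need is the following consequence of Warren's theorem [23]; see Goldberg and Jerrum [10].

**Lemma 8.** *Let $s\ge P$ and $D\ge1$. Any $s$ real polynomials of degree at most $D$ in $P$ variables realize at most $(8eDs/P)^P$ sign patterns in $\{-,0,+\}^s$.*

Repeating each polynomial $P$ times gives the bound $(8eDs)^P$ for every $s\ge1$. Also, since $\log x\le2x/3$ for $x>0$,
$$
2^m\le K(cm/P)^P\quad\text{implies}\quad m\le3(\log K+P\log c).\tag{3}
$$

**Types.** Let $\Sigma\subset\mathbb R^d$ be finite, contain $\mathbf 0$, and be closed under coordinatewise maxima. Both alphabets from Section 2 have these properties. Define sets of *types* by
$$
\mathcal T_1=\Sigma\times\Sigma,\qquad
\mathcal T_t=\mathcal T_{t-1}\times\{S\subseteq\mathcal T_{t-1}:|S|\le d\},
$$
and let $N_t=|\mathcal T_t|$. A set with $N$ elements has at most $\min\{N^d+1,2^N\}$ subsets of size at most $d$. Hence,
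$$
N_t+1\le(N_{t-1}+1)^{d+1}\qquad\text{and}\qquad N_t\le N_{t-1}2^{N_{t-1}}.\tag{4}
$$

A GNN assigns a vector to each type. For $\tau\in\mathcal T_1$, let $\mathrm{val}(\tau)=\mathsf{UPD}^{(1)}(\tau)$. For $(\tau,S)\in\mathcal T_t$ with $t\ge2$, let
$$
\mathrm{val}(\tau,S)=\mathsf{UPD}^{(t)}\Bigl(\mathrm{val}(\tau),\max_{\tau'\in S}\mathrm{val}(\tau')\Bigr),
$$
where the empty maximum is $\mathbf 0$. The *ranking* of the GNN is the list of the signs of $\mathrm{val}(\tau)_j-\mathrm{val}(\tau')_j$, for all $t\in[L]$, $\tau,\tau'\in\mathcal T_t$, and $j\in[d]$.

**Lemma 9.** *Fix a ranking and a graph in $\mathcal G_\Sigma$. For each vertex $v$ and each $t\in[L]$, there is a type $\tau_t(v)\in\mathcal T_t$ such that $\mathbf h_v^{(t)}=\mathrm{val}(\tau_t(v))$ in every GNN with this ranking.*

*Proof.* Let $\tau_1(v)=(\mathbf h_v^{(0)},\mathbf a_v^{(1)})$, which does not depend on the GNN. For $t\ge2$ and each $j\in[d]$, use the ranking to choose a neighbor $w_j$ of $v$ that maximizes $\mathrm{val}(\tau_{t-1}(w_j))_j$. Let $S=\{\tau_{t-1}(w_j):j\in[d]\}$, or $S=\emptyset$ if $v$ is isolated. By induction, the maximum of $\mathrm{val}$ over $S$ is $\mathbf a_v^{(t)}$. So we can take $\tau_t(v)=(\tau_{t-1}(v),S)$. ∎

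**Lemma 10.** *For a fixed piecewise polynomial $\sigma$ and a sum, mean, or max readout,*
$$
\mathsf{VC\text{-}dim}_{\mathcal G_\Sigma}\bigl(\mathsf{GNN}^{\max}_{\mathsf{slp}}(d,L)\bigr)
=O\Bigl(P\sum_{t=1}^L\log N_t+PL(L+\log d)\Bigr).
$$

*Proof.* Let $\sigma$ have $p$ pieces of degree at most $\delta$, where $\delta\ge1$, and let $D=(L+1)\delta^L$. We refine a partition of the parameter space $\mathbb R^P$ in $L$ rounds. After round $t$, the following will hold on each cell. For every $\tau\in\mathcal T_t$, the entries of $\mathrm{val}(\tau)$ are polynomials in the parameters of degree less than $(t+1)\delta^t$. Moreover, the part of the ranking that concerns $\mathcal T_1,\dots,\mathcal T_t$ is constant.

Consider a cell before round $t$. For each type in $\mathcal T_t$, the $d$ arguments of $\sigma$ in (1) are polynomials of degree at most $t\delta^{t-1}$ on this cell. This is clear for $t=1$. For $t\ge2$, it holds because each maximum is attained by a fixed type. We first split the cell by the signs of the differences between these arguments and the breakpoints of $\sigma$. On each part, the entries of all $\mathrm{val}(\tau)$ with $\tau\in\mathcal T_t$ are polynomials of degree at most $t\delta^t$. We then split each part by the signs of $\mathrm{val}(\tau)_j-\mathrm{val}(\tau')_j$, for $\tau,\tau'\in\mathcal T_t$ and $j\in[d]$.

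Each of the two steps involves at most $pdN_t^2$ polynomials of degree at most $D$. By Lemma 8, the final number $K$ of cells satisfies
$$
\log K\le2P\sum_{t=1}^L\log\bigl(8eDpdN_t^2\bigr).
$$

By Lemma 9, on each final cell and for every graph $G$, the argument $y_G$ of $\sigma$ in the readout is a polynomial of degree at most $D$. For the max readout, this uses that the ranking of $\mathcal T_L$ is constant on the cell. Let $Z$ consist of the breakpoints of $\sigma$ and the points at which a nonconstant piece of $\sigma$ equals $2/3$. Then $|Z|\le p(\delta+1)$, and the signs of $y_G-z$ for $z\in Z$ determine whether $\sigma(y_G)\ge2/3$. If $m\ge P$ graphs are shattered, Lemma 8 therefore gives
$$
2^m\le K\bigl(8eDp(\delta+1)m/P\bigr)^P.
$$
The claim follows from (3) and $\log D=O(L)$. ∎

For $\mathcal G_d^\beta$, we have $\log(N_1+1)\le2\beta(d+1)$, so (4) gives
$$
\log N_t\le2\beta(d+1)^t.\tag{5}
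$$
The sum of these bounds over $t\in[L]$ is at most $4\beta(d+1)^L$. Since $L(L+\log d)=O((d+1)^L)$, Lemma 10 proves Proposition 1. ∎

### A.2 Proof of Proposition 4

**Constants.** Let
$$
g=\lfloor d/12\rfloor,\qquad U=2^r,\qquad C=4U^3,\qquad M=Cd^2,
$$
and define
$$
R_0=1,\qquad R_1=\min\{2^{\beta g-1},U\},\qquad R_t=\min\{R_{t-1}^{d+1}/2,\;U\}\quad(t\ge2).
$$
These numbers satisfy
$$
4d^2\le R_1\le R_2\le\dots\le U\qquad\text{and}\qquad U\le R_{L-1}^{\,d}.\tag{6}
$$
Indeed, $U\ge4d^2$ by the choice of $r$, and $g\ge21$ gives $2^{g-1}\ge576(g+1)^2\ge4d^2$. The sequence is then clearly nondecreasing. The last inequality is trivial if $R_{L-1}=U$. Otherwise, $\log R_1=\beta g-1$, and $\log R_t-1\ge(d+1)(\log R_{t-1}-1)$ for $2\le t\le L-1$. Using $\beta g-2\ge\beta(d-35)/12$ and $d\ge256$, we get
$$
d\log R_{L-1}\ge d(\beta g-2)(d+1)^{L-2}\ge\beta(d+1)^L/15\ge r.
$$

The network depends on a table of integers $\omega_{s,i,k}\in\{0,\dots,U-1\}$, where $0\le s\le L-2$ and $i,k\in[g]$. The graphs do not depend on the table. We construct one graph for each bit of the table, and the network outputs that bit on it.

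**Input features.** We divide the first $11g<d$ coordinates into eleven blocks of length $g$. Each of the first ten blocks holds a nonnegative integer less than $2R_1\le2^{\beta g}$, written in base $2^\beta$. This integer is a linear function of the feature vector. Digits of place value at least $2U$ are always zero, so this function can be chosen with integer coefficients less than $2U$. There are three kinds of vertices.

- A *carrier vertex* has a *port* $z\in[d]$ and an initial value $x<2R_1$. Blocks 1–4 hold $1,z,z^2,x$.
- A *root* has a table index $(s,i,k)$. Blocks 5–10 hold $1,i,i^2,k,k^2,\mathbb 1[s=1]$, and block 11 holds the vector $\mathbb 1[s=0]\,\mathbf e_i\in\{0,1\}^g$.
- An *idle vertex* has feature $\mathbf 0$.

All unspecified coordinates are zero. In particular, the last coordinate is always zero.

**Carriers and deliveries.** We define two notions by mutual recursion. The first is a *carrier* of level $\ell\ge1$, port $z\in[d]$, and integer value $0\le x<2R_\ell$. It is a tree of carrier vertices with a distinguished top vertex.

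- If $\ell=1$, it is a single vertex with port $z$ and initial value $x$.
- If $\ell\ge2$, write $x=x_0+R_{\ell-1}y$ with $0\le x_0<R_{\ell-1}$. Take a carrier of level $\ell-1$, port $z$, and value $x_0$, and deliver $y$ to its top vertex in layer $\ell$. Note that $y<2R_\ell/R_{\ell-1}\le\min\{R_{\ell-1}^{\,d},U\}$.

For the second notion, let $t\ge2$, $R=R_{t-1}$, and $0\le y<\min\{R^d,U\}$. Let $y_1,\dots,y_d$ be the base-$R$ digits of $y$, starting with the least significant. To *deliver $y$ to a vertex $v$ in layer $t$*, we create, for each $j\in[d]$, a new carrier of level $t-1$, port $j$, and value $R+y_j$, and we make its top vertex a child of $v$. Since $y_j=0$ whenever $R^{j-1}\ge U$, we have
$$
y=\sum_{j=1}^d\nu_{t,j}\,y_j,\qquad\text{where }\nu_{t,j}=\min\{R_{t-1}^{\,j-1},U\}.\tag{7}
$$

For $0\le X<U$, the tree $T(s,i,k,X)$ is obtained from a root with index $(s,i,k)$ by delivering $\mathbb 1[t=s]$ to it in each layer $t=2,\dots,L-1$, and delivering $X$ to it in layer $L$. The last delivery is possible by (6).

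Every non-root vertex $v$ of this tree is the top of a carrier created by a delivery. Let $\ell(v)\le L-1$ be the level of that carrier and $z(v)$ its port. For $t\le\ell(v)$, let $x_v^{(t)}$ be the value of the level-$t$ carrier with top $v$ in the recursion. The definitions give the following facts.

- **(F1)** We have $0\le x_v^{(t)}<R_t$ for $t<\ell(v)$, and $R_t\le x_v^{(t)}<2R_t$ for $t=\ell(v)$.
- **(F2)** For $2\le t\le\ell(v)$, we have $x_v^{(t)}=x_v^{(t-1)}+R_{t-1}y$, where $y$ is the number delivered to $v$ in layer $t$.
- **(F3)** The vertex $v$ has exactly one child for each pair of a level less than $\ell(v)$ and a port, and no other children. The root has exactly one child for each pair of a level less than $L$ and a port.

Call a graph *admissible* if it arises from a disjoint union of trees $T(s,i,k,X)$ by adding idle vertices and edges incident to them, such that each idle vertex has at most one neighbor that is not idle.

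**Features of carrier vertices.** For $z\in[d]$ and $0\le x<2U$, define $\boldsymbol\kappa(z,x)\in\mathbb R^d$ by
$$
\boldsymbol\kappa(z,x)_j=M+x-C(z-j)^2 .
$$
This vector has positive entries and is a linear function of $(1,z,z^2,x)$. Call a number *low* if it is at most $M-C+2U$. Low numbers are less than $M$. Entry $z$ of $\boldsymbol\kappa(z,x)$ equals $M+x$, and all its other entries are low.

**Features of roots.** Consider a root with index $(s,i,k)$, and let $\omega=\omega_{s,i,k}$. For $0\le t\le L-1$, its *state* is
$$
\mathbf q_t=(1,i,i^2,k,k^2,\alpha_t,\boldsymbol\phi_t,\boldsymbol\psi_t),
$$
where
$$
\boldsymbol\phi_t=\mathbb 1[t=s]\,\mathbf e_i\in\mathbb R^g,\qquad
\boldsymbol\psi_t=\mathbb 1[t=s+1]\,\omega\,\mathbf e_k\in\mathbb R^g,\qquad
\alpha_t=\mathbb 1[t\ge s+2]\,\omega .
$$
Thus, the root selects a row of the table at time $s$, retrieves an entry at time $s+1$, and keeps it afterwards. For $1\le t\le L-1$, let $\eta_t=R_{t-1}\mathbb 1[t=s]$ and
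$$
\boldsymbol\rho_t=\bigl(0,0,0;\ \eta_t,\ \eta_t+1,\ \eta_t+i,\ \eta_t+i^2,\ \eta_t+k,\ \eta_t+k^2,\ \eta_t+\alpha_t;\ \boldsymbol\phi_t;\ \boldsymbol\psi_t;\ 0,\dots,0\bigr)\in\mathbb R^d .
$$
This fits because $10+2g\le d$. All entries lie in $[0,2U]$ and are therefore low. There is a fixed linear map $B$ with $B(\boldsymbol\rho_t)=\mathbf q_t$: it subtracts entry 4 from entries 5–10 and copies the next $2g$ entries.

For $t\in[L-1]$, write $R=R_{t-1}$. Let $A_t$ map a state $(1,i,i^2,k,k^2,\alpha,\boldsymbol\phi,\boldsymbol\psi)$ to the vector in $\mathbb R^d$ with the following entries, arranged as in $\boldsymbol\rho_t$.

- Entries 4–10 are $0,\ 1,\ i,\ i^2,\ k,\ k^2,\ \alpha+\sum_{k'}\psi_{k'}$.
- The next $g$ entries are $1-R-(i-i')^2$, for $i'\in[g]$.
- The next $g$ entries are $\sum_{i'}\phi_{i'}(\omega_{t-1,i',k'}+R)-R-U(k-k')^2$, for $k'\in[g]$.
- All other entries, including the first three, are $-R$.

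We regard $A_t$ as a linear map by expanding the squares and treating constants as multiples of the first entry of the state. It depends on the table, but not on the root. We claim that
$$
\sigma\bigl(A_t(\mathbf q_{t-1})+\eta_t\mathbf 1\bigr)=\boldsymbol\rho_t .\tag{8}
$$
The entries equal to $-R$ become zero because $\eta_t\le R$. Entries 4–10 are correct because $\alpha_t$ is the sum of $\alpha_{t-1}$ and the entries of $\boldsymbol\psi_{t-1}$. In the first group of $g$ entries, the argument of $\sigma$ is $1-(i-i')^2$ if $t=s$, and is at most zero otherwise. This gives $\boldsymbol\phi_t$. In the second group, the argument is $\omega_{s,i,k'}-U(k-k')^2$ if $t=s+1$. For every other $t$, we have $\boldsymbol\phi_{t-1}=\mathbf 0$, so the argument is at most zero. Since all table entries are less than $U$, this gives $\boldsymbol\psi_t$ and proves (8).

**The network.** In layer 1, we set $\mathbf W_2^{(1)}=0$ and $\mathbf b^{(1)}=\mathbf 0$. The matrix $\mathbf W_1^{(1)}$ maps the input of a carrier vertex to $\boldsymbol\kappa(z,x)$, and the input of a root to $A_1(\mathbf q_0)+\eta_1\mathbf 1$. Both are linear functions of the input, and they read disjoint blocks, so a single matrix computes both.

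For the later layers, let $Q\colon\mathbb R^d\to\mathbb R^d$ be quadratic extrapolation from the first three entries,
$$
Q(\mathbf h)_j=h_1+(j-1)(h_2-h_1)+\tbinom{j-1}{2}(h_3-2h_2+h_1).
$$
This linear map fixes every $\boldsymbol\kappa(z,x)$ and sends every $\boldsymbol\rho_t$ to $\mathbf 0$. For $2\le t\le L$, define the affine function
$$
\xi_t(\mathbf a)=\sum_{j=1}^d\nu_{t,j}\,(a_j-M-R_{t-1}).
$$
For $2\le t\le L-1$, let
$$
\mathsf{UPD}^{(t)}(\mathbf h,\mathbf a)=\sigma\Bigl(Q(\mathbf h)+A_t\bigl(B(\mathbf h-Q(\mathbf h))\bigr)+R_{t-1}\,\xi_t(\mathbf a)\,\mathbf 1\Bigr).\tag{9}
$$
The sum of the first two terms is $\mathbf h$ if $\mathbf h$ is $\mathbf 0$ or some $\boldsymbol\kappa(z,x)$. It is $A_t(\mathbf q_{t-1})$ if $\mathbf h=\boldsymbol\rho_{t-1}$.

For the last layer, let $f(\mathbf h)$ be the sum of the $\alpha$-entry and the $\boldsymbol\psi$-entries of $B(\mathbf h-Q(\mathbf h))$. This linear function vanishes on $\mathbf 0$ and on every $\boldsymbol\kappa(z,x)$. Since $s+1\le L-1$, it satisfies $f(\boldsymbol\rho_{L-1})=\omega_{s,i,k}$. With $\zeta=\xi_L(\mathbf a)-f(\mathbf h)$, let
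$$
\mathsf{UPD}^{(L)}(\mathbf h,\mathbf a)=\sigma(\zeta+1,\ \zeta,\ \zeta-1,\ 0,\dots,0).\tag{10}
$$
The readout has $\mathbf w=(1,-2,1,0,\dots,0)$ and $b_0=0$. For an integer $\zeta$, the inner product of (10) with $\mathbf w$ is $\mathbb 1[\zeta=0]$.

All layers have the form (1), and all weights are integers. We have $4d^2\le U$ and $M\le U^4$. The coefficients of $Q$ and $A_t$ have absolute value at most $U$ and $U^2$, respectively. Hence, in absolute value, the entries of each $\mathbf W_1^{(t)}$ are at most $2U^5$, those of each $\mathbf W_2^{(t)}$ are at most $U^2$, and the biases are at most $U^7$. All of them are less than $U^8=2^{8r}$.

**Running the network.** We now verify that the network behaves as intended.

**Lemma 11.** *In every admissible graph, the following hold after layer $t$, for $1\le t\le L-1$.*

1. *Each root has its feature $\boldsymbol\rho_t$.*
2. *Each carrier vertex $v$ with $\ell(v)\ge t$ has feature $\boldsymbol\kappa(z(v),x_v^{(t)})$.*
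3. *All other vertices have feature $\mathbf 0$.*

*Moreover, $\mathbf h_v^{(L)}\mathbf w^\top=\mathbb 1[X=\omega_{s,i,k}]$ if $v$ is the root of $T(s,i,k,X)$, and $\mathbf h_v^{(L)}=\mathbf 0$ if $v$ is not a root.*

*Proof.* For $t=1$, the three statements follow from the definition of layer 1 and (8). Let $2\le t\le L$, assume that they hold after layer $t-1$, and write $R=R_{t-1}$. By (F1), all entries of all features after layer $t-1$ lie in $[0,M+2R)$. We compute $\xi=\xi_t(\mathbf a_v^{(t)})$ for each vertex $v$.

*Case 1: $v$ is a root, or a carrier vertex with $\ell(v)\ge t$.* Let $y$ be the number delivered to $v$ in layer $t$, and fix $j\in[d]$. The child of $v$ of level $t-1$ and port $j$ has $j$th entry $M+R+y_j$. Every other neighbor has $j$th entry less than $M+R$, for the following reasons.

- Idle neighbors and children of level less than $t-1$ have feature $\mathbf 0$.
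- Children of level $t-1$ with another port have a low $j$th entry. So does the parent of $v$ if it is a root.
- Children of level greater than $t-1$ have a current value less than $R$, by (F1). So does the parent of $v$ if it is a carrier vertex, since its level exceeds $\ell(v)$.

Hence, the $j$th entry of $\mathbf a_v^{(t)}$ is $M+R+y_j$, and (7) gives $\xi=y$.

Suppose that $t\le L-1$. If $v$ is a carrier vertex, (9) adds $Ry$ to every entry of its feature, and (F2) gives statement 2. If $v$ is a root, then $Ry=\eta_t$, and (8) gives statement 1. If $t=L$, then $v$ is a root and $\zeta=X-\omega_{s,i,k}$, as required.

*Case 2: $v$ is idle, or a carrier vertex with $\ell(v)<t$.* At most one neighbor of $v$ has a nonzero feature after layer $t-1$. For an idle vertex, this follows from admissibility. For a carrier vertex, it holds because all its children have level at most $t-2$, by (F3). Every feature after layer $t-1$ has a low entry, so $\mathbf a_v^{(t)}$ has a low entry. This entry contributes at most $2U-C$ to $\xi$, because $\nu_{t,j}\ge1$ and $2U-C<0$. Every other entry contributes at most $UR\le U^2$. Therefore,
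$$
\xi\le dU^2+2U-C\le-C/2 .
$$
If $t\le L-1$, then $R\xi\le-2M$ by (6). The current feature of $v$ is $\mathbf 0$ or some $\boldsymbol\kappa(z,x)$, and its entries are less than $2M$. So (9) returns $\mathbf 0$, which is statement 3. If $t=L$, then $\zeta=\xi<-1$, and (10) returns $\mathbf 0$. ∎

**The shattered trees.** For each table index $(s,i,k)$ and each $c\in[r]$, take the disjoint union of the trees $T(s,i,k,X)$ over all $0\le X<U$ whose $c$th bit is one. Attach a new idle vertex to each root, and join these idle vertices in a path. The result is an admissible tree $G(s,i,k,c)$. By (F3), its order is $2^{r-1}((d+1)^{L-1}+1)$, and its maximum degree is at most $dL$.

By Lemma 11, the output on $G(s,i,k,c)$ is the $c$th bit of $\omega_{s,i,k}$. These $(L-1)g^2r$ bits can be chosen independently, so the trees are shattered. ∎

### A.3 Proofs of Theorems 2 and 3

For $d\ge256$ and $L\ge2$, we have $(L-1)\lfloor d/12\rfloor^2=\Omega(P)$. Let $r^*=\lfloor\beta(d+1)^L/15\rfloor$, which is at least $2+2\log d$.

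For the sum readout, Theorem 2 follows from Proposition 1 and from Proposition 4 with $r=r^*$. For the mean readout, we multiply $\mathbf w$ by the common order of the trees. For the max readout, we use the construction with $L-1$ layers and add a layer that writes $\mathbf h_v^{(L-1)}\mathbf w^\top$ into the first coordinate. By Lemma 11, these numbers lie in $\{0,1\}$, and at most one of them is nonzero in each tree $G(s,i,k,c)$. Their maximum therefore equals their sum.

For Theorem 3, the class has at most $2^{(b+1)P}$ members, so its VC dimension is at most $(b+1)P$. Together with Proposition 1, this gives the upper bound. For the lower bound, apply Proposition 4 with $r=\min\{\lfloor b/8\rfloor,r^*\}$. The assumption $b\ge32\log d$ ensures that $r\ge2+2\log d$. ∎

### A.4 Proof of Theorem 5

Let $\lambda=\log^*d$. Since $d\ge256$, we have $\lambda\ge4$.

**Upper bound.** For two labels, $N_1=4$. The second inequality in (4) gives $2N_t\le2^{2N_{t-1}}$, so $2N_t\le\mathrm{tow}(t+2)$ by induction. For $t\le\lambda-2$, it follows that $\log(N_t+1)\le\mathrm{tow}(\lambda-1)<d$. The first inequality in (4) then gives $\log N_t\le(d+1)^{t-\lambda+3}$ for $t\ge\lambda-2$. Hence,
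$$
\sum_{t=1}^L\log N_t\le\lambda d+2(d+1)^{L-\lambda+3}.
$$
Moreover, $L\le(d+1)(L-\lambda+1)$, so $L(L+\log d)=O((d+1)^{L-\lambda+2})$. Lemma 10 yields the upper bound.

**Generating features from two labels.** Let $K=\lambda+2$.

**Lemma 12.** *There are $K$ layers of the form (1) with the following property. Let $G$ be a tree with features in $\{0,1\}^{d-1}\times\{0\}$. By relabeling its vertices and attaching pendant trees, one obtains a tree $G'\in\mathcal G_d^{\mathrm{two}}$ on which these layers compute the original feature at each vertex of $G$, and $\mathbf 0$ at each new vertex.*

*Proof.* Let $n_1=2$ and $n_t=\min\{2^{n_{t-1}}-1,d-1\}$. By induction, $n_t\ge\min\{\mathrm{tow}(t-1)+1,d-1\}$, so $n_{K-1}=d-1$. For each $t\ge2$, fix distinct nonempty sets $S_{t,1},\dots,S_{t,n_t}\subseteq[n_{t-1}]$.

We define trees $D_{t,i}$ for $i\in[n_t]$, in which each vertex has a *rank* and an *index*.

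- The tree $D_{1,1}$ is a single vertex with feature $\mathbf e_1$, rank 1, and index 1.
- The tree $D_{1,2}$ consists of a top vertex and one child. Both have feature $\mathbf e_1$, rank 1, and index 2.
- For $t\ge2$, the top vertex of $D_{t,i}$ has feature $\mathbf 0$, rank $t$, and index $i$. Its children are the tops of copies of $D_{t-1,j}$, for $j\in S_{t,i}$.

To obtain $G'$, give each vertex $v$ of $G$ feature $\mathbf 0$ and rank $K$. Join $v$ to the top of a new copy of $D_{K-1,i}$ for each coordinate $i$ in which its original feature is one. Ranks of adjacent vertices differ by at most one.

We maintain the following invariant after each layer $t\le K-1$. Vertices of rank greater than $t$ have feature $\mathbf 0$. Vertices of rank $t$ and index $i$ have feature $\mathbf e_i$. Vertices of rank less than $t$ have feature $\mathbf e_d$.

Layer 1 computes $\sigma(h_1-a_1,\ h_1+a_1-1,\ 0,\dots,0)$, which establishes the invariant. For the next layers, write $|\mathbf h|=\sum_jh_j$. Layer $t$, for $2\le t\le K-1$, writes $|\mathbf h|$ into coordinate $d$ and
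$$
\sigma\Bigl(1-\sum_{j\in S_{t,i}}(1-a_j)-\sum_{j\in[n_{t-1}]\setminus S_{t,i}}a_j-|\mathbf h|\Bigr)
$$
into each coordinate $i\in[n_t]$. The other coordinates are zero. A vertex of rank less than $t$ has $|\mathbf h|=1$ and obtains $\mathbf e_d$. A vertex of rank $t$ and index $i$ has $\mathbf h=\mathbf 0$, and its vector $\mathbf a$ is the indicator vector of $S_{t,i}$. It therefore obtains $\mathbf e_i$. A vertex of greater rank has $\mathbf h=\mathbf a=\mathbf 0$ and obtains $\mathbf 0$, since the sets $S_{t,i}$ are nonempty.

Layer $K$ writes $\sigma(a_i-|\mathbf h|)$ into each coordinate $i\le d-1$, and zero into coordinate $d$. This restores the original features on $G$ and gives $\mathbf 0$ at all new vertices. ∎

**Lower bound.** Apply the construction of Appendix A.2 with $\beta=1$, with $L-K\ge2$ layers, and with $r=\lfloor(d+1)^{L-K}/15\rfloor$. Apply Lemma 12 to each shattered tree, and place its $K$ layers in front of the network. After these layers, each new vertex has feature $\mathbf 0$ and has at most one neighbor in the original tree. The graph with its current features is thus admissible. By Lemma 11, the outputs are unchanged, so $(L-K-1)g^2r$ trees in $\mathcal G_d^{\mathrm{two}}$ are shattered. Finally,
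$$
L-K-1\ge\frac{L}{K+2}\ge\frac{L}{d+1},
$$
so this number is $\Omega(P(d+1)^{L-\lambda-3})$. ∎

### A.5 Proofs of Propositions 6 and 7

**Arbitrary update functions.** A ranking consists of $d$ weak orders on each set $\mathcal T_t$. Hence, the number $K$ of rankings is at most $\prod_{t=1}^LN_t^{dN_t}$. Fix a ranking. By Lemma 9, the argument of the readout on a graph $G$ is
$$
\sum_{\tau\in\mathcal T_L}n_\tau(G)\,c_\tau+b_0,
$$
where $n_\tau(G)$ is the number of vertices $v$ with $\tau_L(v)=\tau$, and $c_\tau=\mathrm{val}(\tau)\mathbf w^\top$. This is a fixed linear function of the $N_L+1$ variables $c_\tau$ and $b_0$. If $m\ge N_L+1$ graphs are shattered, Lemma 8 gives
$$
2^m\le K\bigl(8em/(N_L+1)\bigr)^{N_L+1}.
$$
By (3) and (5), we obtain $m=O(dLN_L^2)=2^{O(\beta(d+1)^L)}$.

For the lower bound, take the first $L-1$ layers from Appendix A.2, with $r=\lfloor\beta(d+1)^L/15\rfloor$ and the all-zero table. Consider the $U=2^r$ trees $T(0,1,1,X)$. The proof of Lemma 11 shows that $\xi_L(\mathbf a_v^{(L)})$ equals $X$ at the root and is less than $-1$ at every other vertex. Let the last layer write $\chi(\xi_L(\mathbf a))$ into the first coordinate, where $\chi$ vanishes on $(-\infty,-1]$ and takes any prescribed values in $\{0,1\}$ at $0,\dots,U-1$. With $\mathbf w=\mathbf e_1$ and $b_0=0$, the output on $T(0,1,1,X)$ is $\chi(X)$. Hence, these trees are shattered, which proves Proposition 6. ∎

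**Mean aggregation.** Fix any $r\ge1$ and let $U=2^r$. For $0\le X<U$, let $S_X$ be a star with $U$ leaves. Its center has feature $\mathbf e_1$, exactly $X$ leaves have feature $\mathbf e_2$, and the other leaves have feature $\mathbf 0$. With $\mathbf a$ now denoting the mean over the neighbors, the number $Ua_2+h_1-1$ equals $X$ at the center and $-1$ at each leaf.

For an integer $0\le\omega<U$, let the first layer be (10) with $\zeta=Ua_2+h_1-1-\omega$. Let all further layers copy their input, and use $\mathbf w=(1,-2,1,0,\dots,0)$ and $b_0=0$. On the disjoint union of the stars $S_X$ for which the $c$th bit of $X$ is one, the output is the $c$th bit of $\omega$. These $r$ graphs are shattered. Since $r$ was arbitrary, Proposition 7 follows. ∎
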